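# The limit of sequential decomposition for beeps: a sharp 3/4 bound at threshold one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasal's sequential decomposition of stochastic Stackelberg games has one equation for each period and each common belief. We ask how much of the leader's payoff survives if only polynomially many beliefs, or only polynomial time, may be used. We answer this for the beeps example of that paper, with an arbitrary $n$-state Markov chain and threshold $p^*=1/2$. The leader privately observes the chain and commits to a signaling policy. She is paid whenever a myopic follower assigns probability at most $1/2$ to a set of bad states.

A forward recursion on at most $n(n+1)/2$ beliefs always earns $3/4$ of the optimal value. This constant is best possible in two senses. For every fixed $\eta\in(0,1/8)$, it is PSPACE-hard to distinguish value at least $1-\eta$ from value at most $3/4+\eta$. Unconditionally, there are games of value at least $1-\eta$ in which every policy earning $3/4+\eta$ generates $2^{n^{\Omega(1)}}$ beliefs. The guarantee and the hardness result extend to the infinite horizon when the discount factor is part of the input.

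## I. Introduction

In many problems of security and information design, a leader commits to a policy and then acts repeatedly on private information. Each action teaches the follower something, and he remembers it. The leader must therefore weigh her present reward against what she will know, and he will not, in later periods.

Building on the common information approach [2], Vasal in [1] proposes a backward recursion for such games, whose state is the common belief. It is presented as lowering the dependence on the horizon from doubly exponential to linear. That count is of stages, and each stage must still be solved on a simplex of beliefs. Both examples in [1] have two hidden states. One of them is the beeps problem of Ely [3], in which the chain is uncontrolled and the follower is myopic and has no private type. We ask what the decomposition can deliver in this simple setting when the number of states grows.

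Renault, Solan and Vieille in [4] show that greedy disclosure is optimal with two states and can fail with three. The authors of [5] treat two states and several follower actions. When the Markov state is public and the leader's private signal is drawn afresh, persuading a myopic follower takes polynomial time [6]. The hardness results in [6], [7] concern far-sighted followers and restricted policies. The authors of [8] study followers who see a lagged history, and obtain bilinear programs of exponential size. The PSPACE-hardness of partially observed control [10] uses a controller who acts on a state she cannot see, which is not the case here. The closest lower bound we know is that of Dughmi and Xu [9]: one-shot public persuasion of many receivers with arbitrary utilities is NP-hard to approximate within any constant.

In this paper, we show that for threshold $1/2$ the attainable fraction of the commitment value is exactly $3/4$. A policy of the form used in [1] attains it in time linear in the horizon (Theorem 1). Any larger constant is PSPACE-hard to attain (Theorem 2), and can require $2^{n^{\Omega(1)}}$ common beliefs (Theorem 4). We know of no earlier tight approximation ratio for this model.

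The lower bounds face two obstacles. First, the leader may stay silent for most of the game and then choose her messages with hindsight. Second, the only test a game can apply to a belief is whether some set has mass at most $1/2$. We handle the first with an interactive proof that remains sound when most challenges are chosen by the prover. We handle the second with a family of tests that an intended belief almost always passes, and that any belief far from the intended form passes at most about $3/4$ of the time.

Several tools are borrowed. Hiding the true state among samples from the prior appears in static persuasion [11]. Deriving PSPACE-hardness of approximation from interactive proofs goes back to [12], and merging claims along a curve to [13]. Our decoding step combines Sherali–Adams tables [16], rounding by conditioning [17] and expander codes [18].

Section II gives the model and Section III the background. Section IV contains the algorithm and the matching hardness result. Section V treats the infinite horizon, Section VI gives the example that needs many beliefs, and Section VII concludes. The main lemma is proved in the Appendices.

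### A. Notation

We write $[T]=\{1,\dots,T\}$ and $x_{1:t}=(x_1,\dots,x_t)$. The set of probability measures on a finite set $S$ is $\mathcal P(S)$, and $\mathbf 1_u$ is the point mass at $u$. The restriction of an assignment $a$ to a set $U$ of variables is $a|_U$. Logarithms are to base 2. The accuracy $\eta$ is a fixed rational, and the degrees of all polynomial bounds may depend on it.

## II. Model

A *game* consists of a set $\mathcal X$ of $n$ states, a prior $p$, a kernel $Q$, a set $B\subseteq\mathcal X$ of bad states and a horizon $T$. All data are rational and explicit, and $T$ is written in unary. The state evolves as $X_1\sim p$ and $X_{t+1}\sim Q(\cdot|X_t)$.

The leader commits to a policy $\sigma$. At time $t$ she observes $X_t$ and sends a public signal $S_t$ from a finite alphabet of her choice. She may use her whole past and private randomness. The follower observes only the signals, so the common belief is
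$$\pi_t(x)=P^\sigma(X_t=x\mid S_{1:t}).$$
The leader's reward is that of the beeps example in [1], with $p^*=1/2$:
$$R^l(\pi)=\begin{cases}1&\text{if }\pi(B)\le 1/2,\\0&\text{otherwise.}\end{cases}$$
This describes a myopic follower who guesses whether $X_t\in B$ and breaks ties in the leader's favor. The payoff of a policy and the commitment value are
$$J(\sigma)=\frac1T\sum_{t=1}^T\mathbb E^\sigma R^l(\pi_t),\qquad V=\sup_\sigma J(\sigma).$$

## III. Preliminaries

### A. Common agent approach

Following [1], a policy is of *type $\theta$* if $S_t\sim\gamma_t(\cdot|X_t)$, where the prescription $\gamma_t$ depends only on $t$ and the preceding common belief.

The *width* of an arbitrary policy is the maximum over $t$ of the number of values that $\pi_t$ takes with positive probability. A table of prescriptions for a type $\theta$ policy needs an entry for each belief reached before the last period.

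The equation for beeps in [1] is imposed separately for each type of the leader. As noted there, its payoffs differ from those of Ely's optimization. Each of its solutions generates a type $\theta$ policy, so our upper bounds on $J$ apply to it too.

### B. Protocols

A *protocol* has $L\ge2$ rounds. A transcript of $r\le L$ rounds is a string
$$w=(m_1,c_1,m_2,\dots,c_{r-1},m_r),$$
where the messages $m_i$ are bit strings of a fixed length and the challenges $c_i$ lie in $\{0,1\}^b$. For each $r$, a Boolean circuit of fan-in two decides which $r$-round transcripts are *valid*. The *size* $\Lambda$ is the total number of inputs and gates of these circuits.

An *honest prover* chooses each $m_r$ as a function of $c_{1:r-1}$, so that all resulting transcripts are valid whatever the challenges are.

A *$D$-exclusion* assigns to every transcript $w$ a set $\mathrm{Bad}(w)$ of at most $D$ challenges. The challenge $c_i$ of $w$ is *free* if $c_i\notin\mathrm{Bad}(m_1,c_1,\dots,m_i)$. Let $\mathrm{free}(w)$ be the number of free challenges of $w$.

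Both lower bounds follow from the next lemma.

**Lemma 1.** For every $\eta\in(0,1/20)$ there is a constant $C\geq1$ with the following property. Let a protocol and an integer $D\ge1$ satisfy $q:=2^b\ge(D\Lambda)^C$. Then one can construct, in time polynomial in $q$, a game with $L\le T\le n$ such that:

(a) If the protocol has an honest prover, then $V\ge1-2\eta$.

(b) For every policy $\sigma$ there is a set $\mathcal T$ of at most $T\cdot\mathrm{width}(\sigma)$ valid transcripts such that, for every $D$-exclusion,
$$J(\sigma)\le\frac34+9\eta+\frac{1+\max_{w\in\mathcal T}\mathrm{free}(w)}{L}.\tag{1}$$
The maximum over an empty set is taken to be $0$.

*Proof.* The proof has two parts. Part 1, in Appendix A, shows that threshold rewards can enforce linear equations and sparsity conditions on the belief. Part 2, in Appendix B, expresses a protocol through such conditions, using two lemmas from Appendix C. ∎

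### C. Known results

**Fact 1** (arithmetization [14], [15]). Let $\Phi$ be a quantified Boolean formula with $e$ variables. There are positive integers $h,d$, polynomial in $|\Phi|$, such that over every field $\mathbb F$ there are polynomials $F_0,\dots,F_h$ on $\mathbb F^e$ of total degree at most $d$ with these properties:

- $F_0$ is the constant $1$ if $\Phi$ is true, and the constant $0$ otherwise.
- $F_h$ can be evaluated with polynomially many field operations.
- For $i<h$, $F_i(x)=O_i\big(x_j,F_{i+1}(x^0),F_{i+1}(x^1)\big)$. Here $j=j(i)$, and $x^0,x^1$ are $x$ with coordinate $j$ set to $0,1$. The operator $O_i(z,u,v)$ is one of $uv$, $u+v-uv$ and $(1-z)u+zv$.

The indices $j(i)$ and the operators $O_i$ are computable from $\Phi$ in polynomial time.

**Fact 2** (lossless expanders [19]). There are constants $d_0$ and $\alpha\in(0,1)$ such that the following holds for every sufficiently large power of two $N$. One can construct in time polynomial in $N$ a bipartite graph with $N$ left vertices, each of degree at most $d_0$, and $N/4$ right vertices. In this graph every set $S$ of at most $\alpha N$ left vertices has at least $\frac78d_0|S|$ neighbors.

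**Fact 3** (bounded independence fools halfspaces [20], with the sample spaces of [21]). For fixed $\eta>0$, one can construct in time polynomial in $m$ a list of vectors in $\{\pm1\}^m$ with the following property. The fraction of the list in any halfspace is within $\eta$ of the fraction of $\{\pm1\}^m$ in that halfspace.

We also use the maximal inequality. If a nonnegative martingale is at most $a$ at a stopping time, the conditional probability that it later reaches $a'>0$ is at most $a/a'$.

## IV. Algorithm and matching lower bound

### A. Forward recursion

The policy below keeps the follower undecided between the true state and one decoy. Every belief it generates has the form $(\mathbf 1_u+\mathbf 1_v)/2$, and its signals are pairs $(u',v')\in\mathcal X^2$.

1. At $t=1$, set $p'=p''=p$. At $t>1$, write $\pi_{t-1}=(\mathbf 1_u+\mathbf 1_v)/2$, listing $u,v$ in a fixed order, and set $p'=Q(\cdot|u)$ and $p''=Q(\cdot|v)$.
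2. Use the prescription
$$\gamma_t(u',v'|x)=\frac{p'(u')\,p''(v')\,\big(\mathbf 1_{u'}(x)+\mathbf 1_{v'}(x)\big)}{p'(x)+p''(x)},\tag{2}$$
defined arbitrarily where the denominator vanishes.

**Theorem 1.** In every game of Section II, this type $\theta$ policy $\tilde\sigma$ has width at most $n(n+1)/2$ and satisfies $J(\tilde\sigma)\ge\frac34V$. Running it, or computing its payoff, takes $O(Tn^2)$ arithmetic operations.

*Proof.* Suppose the beliefs before time $t$ have the stated form. Given $S_{1:t-1}$, the state $X_t$ has law $(p'+p'')/2$. By (2), the joint conditional law of the state and the signal is
$$p'(u')\,p''(v')\,\frac{\mathbf 1_{u'}(x)+\mathbf 1_{v'}(x)}2 .$$
Thus the signal has law $p'\otimes p''$, and the new belief is $(\mathbf 1_{u'}+\mathbf 1_{v'})/2$. Up to order, the announced pair evolves as two independent copies of the chain.

Let $\beta_t=P(X_t\in B)$. The reward is $1$ unless both copies are in $B$, so
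$$\mathbb E^{\tilde\sigma}R^l(\pi_t)=1-\beta_t^2.$$
Since $R^l(\pi)\le2(1-\pi(B))$, every policy obeys the one-shot bound used in [4]:
$$\mathbb E^\sigma R^l(\pi_t)\le\min\{1,2(1-\beta_t)\}.\tag{3}$$
If $\beta_t\le1/2$, then $1-\beta_t^2\ge3/4$. If $\beta_t\ge1/2$, then $1-\beta_t^2\ge\frac32(1-\beta_t)$. In every period, $\tilde\sigma$ therefore earns at least $3/4$ of the right side of (3). Evaluating (2) at the current state and updating the law of $X_t$ take $O(n^2)$ operations per period. ∎

### B. Converse

**Theorem 2.** Fix $\eta\in(0,1/8)$. For the games of Section II, with $n$ and $T$ part of the input, it is PSPACE-hard to distinguish $V\ge1-\eta$ from $V\le3/4+\eta$. Hence, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $V$ within a constant factor greater than $3/4$.

*Proof.* Let $\Phi$ be a quantified Boolean formula, and take $h,d$ from Fact 1. Put
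$$\eta'=\eta/10,\qquad L=\lceil h/\eta'\rceil,\qquad D=2Ld.$$
We identify challenges with elements of the field $\mathbb F$ of size $2^b$, where $b$ is chosen below.

A *claim of level $i$* is an assertion $F_i(x)=v$. Initially the only claim is $F_0(0)=1$. Claims are never deleted. In round $r$, the following is done simultaneously for every level $i<h$ that has a claim.

1. List the points $x^0,x^1$ of all claims of level $i$. Let $\Gamma_i:\mathbb F\to\mathbb F^e$ be the interpolating curve of least degree that passes through them at the first elements of a fixed enumeration of $\mathbb F$.
2. The message $m_r$ contains a univariate polynomial $g_i$ of degree at most $D$.
3. For each claim $F_i(x)=v$, check that $v=O_i(x_j,g_i(z^0),g_i(z^1))$, where $z^0,z^1$ are the parameters assigned to $x^0,x^1$.
4. Once $c_r$ is drawn, add the claim $F_{i+1}(\Gamma_i(c_r))=g_i(c_r)$.

A transcript is valid if all its checks hold and all its claims of level $h$ are true. Prefixes of valid transcripts are valid. Each level has at most $L$ claims, so $\Gamma_i$ has degree less than $2L$, and $F_{i+1}\circ\Gamma_i$ has degree at most $D$.

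The size $\Lambda$ is polynomial in $|\Phi|$ and $b$. We can therefore choose $b=O(\log|\Phi|)$ with $2^b\ge(D\Lambda)^C$, where $C$ is the constant of Lemma 1 for $\eta'$. In particular $|\mathbb F|\ge2L$, as step 1 requires. Lemma 1 then produces a game in time polynomial in $|\Phi|$.

Suppose $\Phi$ is true. The prover who sends $g_i=F_{i+1}\circ\Gamma_i$ passes every check and keeps every claim true. By Lemma 1(a), $V\ge1-2\eta'$.

Suppose $\Phi$ is false. For a valid transcript $w$, let $i(w)$ be the highest level containing a false claim. It exists because the initial claim is false, and $i(w)<h$ by validity. For $i=i(w)$, the polynomial $g_i$ of the last round passes the check of a false claim, so $g_i\ne F_{i+1}\circ\Gamma_i$. Let $\mathrm{Bad}(w)$ be the set of at most $D$ roots of their difference. For invalid $w$, let $\mathrm{Bad}(w)$ be empty.

Along a valid transcript, $i(\cdot)$ never decreases, and each free challenge increases it. Hence $\mathrm{free}(w)\le h-1$ for every valid $w$. By (1), every policy satisfies
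$$J(\sigma)\le\frac34+9\eta'+\frac hL\le\frac34+\eta.\qquad∎$$

## V. Infinite horizon case

For $\delta\in(0,1)$, let
$$J_\delta(\sigma)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E^\sigma R^l(\pi_t),\qquad V_\delta=\sup_\sigma J_\delta(\sigma).$$

**Theorem 3.** The policy of Theorem 1 satisfies $J_\delta(\tilde\sigma)\ge\frac34V_\delta$ for every $\delta$. For fixed $\eta\in(0,1/8)$, with $\delta$ part of the input, it is PSPACE-hard to distinguish $V_\delta\ge1-\eta$ from $V_\delta\le3/4+\eta$. This holds even when $1/(1-\delta)$ is polynomial in $n$.

*Proof.* The comparison in Theorem 1 holds period by period, which gives the first statement.

For the second, take a $T$-period game from Theorem 2 with accuracy $\eta/2$. Add a clock that restarts the chain from an independent draw every $T$ periods, and set $\delta=1-\eta/(2T)$.

The states in a block of $T$ periods are independent of everything before that block. Conditional on the earlier signals, the leader's earlier private information is therefore only private randomness. Her expected average reward in the block is at most $V$. Conversely, she can repeat any $T$-period policy independently in every block.

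Since $\delta^T\ge1-\eta/2$, each period carries at least a fraction $(1-\eta/2)/T$ of the discount weight of its block. The discounted and plain averages over a block thus differ by at most $\eta/2$. Hence $|V_\delta-V|\le\eta/2$. ∎

## VI. Example: a game that needs many beliefs

The next bound uses no complexity assumption. It applies to all policies, including those with private memory.

**Theorem 4.** For every $\eta\in(0,1/8)$ there are $c>0$ and games with arbitrarily large $n$, with $T\le n$ and $V\ge1-\eta$, in which every policy with $J(\sigma)\ge3/4+\eta$ has width at least $2^{n^c}$.

*Proof.* Take the $L$-round protocol with one-bit messages in which every transcript is valid. Its size is $O(L^2b)$. Apply Lemma 1 with $\eta'=\eta/10$, $D=1$ and $b=O(\log L)$. Then $L\le T\le n\le L^{O(1)}$ and $V\ge1-\eta$.

Fix $\sigma$ with $J(\sigma)\ge3/4+\eta$, and let $\mathcal T$ be its set of transcripts. For $L>1/\eta'$, inequality (1) shows that $\mathcal T$ is nonempty.

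Let $\mathrm{Bad}(w)$ consist of one most frequent next challenge among the members of $\mathcal T$ that extend $w$. Follow a member of $\mathcal T$ from its beginning. At each free challenge, the number of members agreeing with it so far drops by at least half. That number stays positive, so $\mathrm{free}(w)\le\log|\mathcal T|$ for all $w\in\mathcal T$.

Now (1) gives $1+\log|\mathcal T|\ge\eta'L$. Therefore
$$\mathrm{width}(\sigma)\ge\frac{2^{\eta'L-1}}T,$$
which is at least $2^{n^c}$ for a suitable $c>0$ and all large $L$. ∎

## VII. Conclusion

For beeps with many states and threshold $1/2$, a recursion on $O(n^2)$ common beliefs secures $3/4$ of the commitment value. No recursion on polynomially many beliefs secures a larger constant in all such games. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method approximates the value within a larger constant either.

The lower bounds use a growing number of states and the exact threshold. In our games every $\beta_t$ is within $\eta$ of $1/2$, so they say nothing about a follower whose threshold may be relaxed by a constant. We have not determined the sharp ratio for other values of $p^*$.

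## Appendix A. Part 1: Linear conditions from threshold rewards

Fix $\eta\in(0,1/20)$ and let $K=\lceil2/\eta^2\rceil$. An *audit* with $L$ stages consists of:

- a finite set $Y$ of labels, with a rational prior;
- for each $r\in[L]$, an integer matrix $A_r$ with columns indexed by $Y$, and a set $Y_r\subseteq Y$;
- an integer $\kappa$ with $1\le\kappa\le|Y|$, and a rational tolerance $\tau>0$.

Its size is its description length, with the matrix entries and $\lceil1/\tau\rceil$ written in unary. A belief $\nu\in\mathcal P(Y)$ is

- *exact at stage $r$* if $A_r\nu=0$ and at most $\kappa$ labels in $Y_r$ have positive mass;
- *plausible at stage $r$* if $\|A_r\nu\|_\infty\le\tau$ and at most $K\kappa$ labels in $Y_r$ have mass above $\tau$.

Let $H=|Y|+\max_r\sum_{i,y}|(A_r)_{iy}|$, and let $P$ be the least prime with $P\ge2H/\eta$. Put
$$\Omega=Y\times(\mathbb Z_P\cup\{\infty\}),\qquad \zeta=\frac{\tau}{2H(P+1)^2}.$$
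We call the elements $(y,j)$ the *copies* of $y$.

**Lemma 2.** In time polynomial in the size of the audit, one can construct lists $\mathcal G_1,\dots,\mathcal G_L$ of vectors in $\{\pm1\}^\Omega$, all of the same length, with the following properties. Let $\mu\in\mathcal P(\Omega)$ have marginal $\nu$ on $Y$.

(i) If $\nu$ is exact at stage $r$ and $\mu(y,j)=\nu(y)/(P+1)$ for all $y,j$, then $g\cdot\mu=0$ for at least a fraction $1-\eta$ of $\mathcal G_r$.

(ii) If $\nu$ is not plausible at stage $r$, then $g\cdot\mu\ge-\zeta$ for at most a fraction $3/4+4\eta$ of $\mathcal G_r$.

*Proof.* We describe a random $g$. The list enumerates the random choices.

*Step 1: sparsity.* Identify $Y$ with a subset of $\mathbb Z_P$, and draw $h_1,h_2\in\mathbb Z_P$ uniformly. Let
$$Y'=\{y\in Y_r:(h_1y+h_2\bmod P)<\lfloor\eta P/\kappa\rfloor\}.$$
Memberships in $Y'$ are pairwise independent, with probability $\rho\in[\eta/(2\kappa),\eta/\kappa]$. Let $A$ be $A_r$ with a row added for each equation $\nu(y)=0$, $y\in Y'$. The absolute values of the entries of $A$ sum to at most $H$.

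If $\nu$ is exact, then $A\nu=0$ with probability at least $1-\rho\kappa\ge1-\eta$.

If more than $K\kappa$ labels in $Y_r$ have mass above $\tau$, Chebyshev's inequality shows that $Y'$ misses them all with probability at most $1/(\rho K\kappa)\le\eta$. Hence, if $\nu$ is not plausible, $\|A\nu\|_\infty>\tau$ with probability at least $1-\eta$.

*Step 2: signs.* For $h\in\mathbb Z_P$, let $\mathcal M_h$ be the perfect matching of $\mathbb Z_P\cup\{\infty\}$ that pairs $h/2$ with $\infty$ and every other $j$ with $h-j$. This is the classical factorization of [22]. Order the $(P+1)/2$ pairs of each matching cyclically. Draw $h$ and a starting position uniformly.

Among the copies of each label $y$, *reserve* $\sum_i|A_{iy}|$ consecutive pairs from the starting position, and allot $|A_{iy}|$ of them to row $i$. Using one fixed list from Fact 3, draw a sign $\epsilon_i$ for each row and a sign for each unreserved pair of copies.

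Both members of a pair of copies of $y$ allotted to row $i$ receive the value $\epsilon_i\operatorname{sgn}A_{iy}$. The two members of an unreserved pair receive its sign and the opposite sign. This defines $g$, and
$$g\cdot\mu=\sum_e\epsilon_e\,c_e,\tag{4}$$
where $e$ ranges over rows and unreserved pairs. For a pair, $c_e$ is the difference of its two masses. For a row, $c_e$ is the signed mass of the copies allotted to it.

If $\mu$ is uniform across the copies of each label, all pair coefficients vanish and $c_i=2(A\nu)_i/(P+1)$. Together with Step 1, this proves (i).

*Step 3: a large coefficient.* Suppose $|(A\nu)_i|>\tau$ for some row $i$. We show that some $|c_e|$ exceeds $\zeta$, with probability at least $1-2\eta$ over $h$ and the starting position.

First suppose that any two copies of the same label have masses within $(P+1)\zeta$ of each other. Row $i$ is allotted at most $2H$ copies, so
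$$\Big|c_i-\frac{2(A\nu)_i}{P+1}\Big|\le2H(P+1)\zeta=\frac\tau{P+1}.$$
Thus $|c_i|>\tau/(P+1)\ge\zeta$.

Otherwise, the sorted masses of the copies of some label have a gap larger than $\zeta$. Let $S$ be the set of copies above this gap. We claim that at most one matching has no pair crossing $S$.

Suppose that two distinct matchings $\mathcal M_h,\mathcal M_{h'}$ have none. Replacing $S$ by its complement if necessary, assume $\infty\notin S$, so that $h/2\notin S$. The nonempty set $S$ is invariant under $j\mapsto h-j$ and $j\mapsto h'-j$, and hence under translation by $h-h'$. Since $P$ is prime, $S=\mathbb Z_P$, a contradiction.

For each remaining matching, fix one crossing pair. It is reserved with probability at most $2H/(P+1)$, and otherwise its coefficient exceeds $\zeta$ in absolute value. The failure probability is at most $1/P+2H/(P+1)\le2\eta$.

*Step 4: the constant $3/4$.* Suppose $|c_e|>\zeta$, and let the signs be fully independent. Flipping $\epsilon_e$ changes (4) by more than $2\zeta$, so (4) lies in $[-\zeta,\zeta]$ with probability at most $1/2$. By symmetry it is below $-\zeta$ with probability at least $1/4$. With the signs of Fact 3, it is therefore at least $-\zeta$ with probability at most $3/4+\eta$. Adding the failure probabilities of Steps 1 and 3 proves (ii). ∎

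**Lemma 3.** From an audit one can construct in polynomial time a game with $L\le T\le n$, whose periods form $L$ consecutive stages of equal length. Its state contains a label that is drawn from the prior of the audit and never changes. Writing $\nu_t$ for the common belief on this label, the following hold.

(a) Suppose a leader who sees only the label can send $L$ successive signals such that, with probability at least $1-\eta$, the $r$th posterior is exact at stage $r$ for all $r$. Then $V\ge1-2\eta$.

(b) For any policy, let $Z$ be the number of stages $r$ containing a period $t$ in which $\nu_t$ is plausible at stage $r$. Then $J\le3/4+5\eta+\mathbb E[Z]/L$.

*Proof.* The state is $(t,y,j)$. The label $y$ is drawn from the prior, the copy $j$ is uniform and independent of $y$, and only the clock $t$ moves.

A *sweep* of stage $r$ has one period for each $g\in\mathcal G_r$. In that period, the bad states are those with $g(y,j)=-1$. If $\mu_t$ denotes the belief on $(y,j)$, the reward is $1$ exactly when $g\cdot\mu_t\ge0$. Each stage consists of $\lceil|\Omega|/(\eta\zeta^2)\rceil$ sweeps.

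For (a), the leader sends her $r$th signal in the first period of stage $r$ and is otherwise silent. The belief stays uniform across copies. By Lemma 2(i), she earns at least $(1-\eta)^2$.

For (b), note that $\mu_t$ is a martingale. For a period $t$ in a sweep running from $t'$ to $t''$,
$$\Pr\big(\|\mu_t-\mu_{t'}\|_1>\zeta\big)\le\frac{|\Omega|}{\zeta^2}\,\mathbb E\|\mu_t-\mu_{t'}\|_2^2\le\frac{|\Omega|}{\zeta^2}\big(\mathbb E\|\mu_{t''}\|_2^2-\mathbb E\|\mu_{t'}\|_2^2\big),\tag{5}$$
where the first step uses the Cauchy–Schwarz and Markov inequalities, and the second uses orthogonality of martingale increments. The final differences in (5) sum to at most $1$ over all sweeps. The left side of (5), averaged over all periods, is therefore at most $\eta$.

When $\|\mu_t-\mu_{t'}\|_1\le\zeta$, a reward at time $t$ requires $g\cdot\mu_{t'}\ge-\zeta$. If $\nu_{t'}$ is not plausible, Lemma 2(ii) allows this in at most a fraction $3/4+4\eta$ of the sweep. The sweeps in which $\nu_{t'}$ is plausible occupy at most a fraction $Z/L$ of the horizon. Adding the three contributions proves (b). ∎

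## Appendix B. Part 2: Proof of Lemma 1

### A. Variables and constraints

Append to each message $m_r$ the gate values of the $r$th circuit. A full transcript becomes a bit string $w_1\dots w_M$ with $M\le2\Lambda$. Its first $r$ rounds form a prefix of length $M_r$. The validity of that prefix is certified by *circuit constraints* on at most three bits each, which say that the gates are correct and that the output is $1$. For $r<L$, let $I_r$ be the set of the $b$ variables of the challenge $c_r$.

Take $d_0,\alpha$ from Fact 2 and put $\Delta=4d_0$. Choose a constant $k$ with
$$(1+\alpha)^k>(K+1)^2.\tag{6}$$
Let $N$ be the least power of two for which Fact 2 applies and $N\ge\max\{2M,\Delta,2k,1/\alpha\}$.

Regard the neighborhood of each right vertex as a parity *check* on $[N]$. The checks have the following property.

**(E)** If $|S|\le\alpha N$, at least half the members of $S$ lie in a check containing no other member of $S$.

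Indeed, expansion implies that at most $d_0|S|/4$ edges join $S$ to checks that meet $S$ more than once. Every left vertex has degree at least $7d_0/8$. So at most $2|S|/7$ members of $S$ have only such edges.

Split each check into the fewest pieces of size at most $\Delta$. This preserves (E) and leaves at most $N/4+d_0N/\Delta=N/2$ checks. The binary code they define has dimension at least $N/2\ge M$. By (E), distinct codewords differ in more than $\alpha N$ positions. After permuting coordinates, choose codewords $G_1,\dots,G_M$ such that the first $M$ coordinates of $G_i$ form the $i$th unit vector.

The *variables* are the bits $w_i$ and further bits $z_{i,j}$, for $i\in[M]$ and $j\in[N]$. The *constraints* are the circuit constraints and the following parity constraints, with $z_{0,j}=0$:

- $z_{i,j}=z_{i-1,j}\oplus G_{ij}w_i$ for all $i,j$;
- $z_{i,j}=w_j$ for $j\le i$;
- every check, applied to each row $(z_{i,j})_{j\in[N]}$.

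Each constraint involves at most $\Delta$ variables. The first family says that row $i$ is the codeword $\bigoplus_{i'\le i}w_{i'}G_{i'}$ of the prefix $w_{1:i}$. It implies the other two families.

A variable is *available at stage $r$* if its index $i$ is at most $M_r$. Thus $I_\ell$ is available at stage $r$ exactly when $\ell<r$. Let $\mathcal V_r=\{z_{M_r,j}:j\in[N]\}$.

### B. The audit

Let $\mathcal U$ consist of all sets $U$ of at most $2k+\Delta$ variables, and all unions $U\cup I_r$ of such a set with one challenge. The labels are a special label $*$ and all pairs $(U,a)$ with $U\in\mathcal U$ and $a\in\{0,1\}^U$. We write $\varnothing$ for the label whose set is empty.

Give weight $1/q$ to each label $(I_r,a)$, weight $1$ to every other pair, and weight $W=\lceil|Y|/\eta\rceil$ to $*$. The prior is proportional to these weights, so it gives $*$ probability at least $1-\eta$.

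For a belief $\nu$, write $\lambda=W\nu$. The rows of $A_r$ express the following equations, for all $U\subseteq U'$ in $\mathcal U$ that are available at stage $r$:
$$\lambda(\varnothing)=\nu(*),\tag{7a}$$
$$\lambda(U,a)=\sum_{a':\,a'|_U=a}\lambda(U',a')\quad\text{for all }a,\tag{7b}$$
$$\sum_{a\text{ violating a constraint within }U}\lambda(U,a)=0,\tag{7c}$$
$$q\,\lambda(I_r,a)=\lambda(\varnothing)\quad\text{for all }a,\text{ if }r<L.\tag{7d}$$
In (7b)–(7d) we cancel the common factor $W$ when forming the rows. Let
$$Y_r=\{(U,a):U\subseteq\mathcal V_r,\ |U|=k\},\qquad\kappa=\binom Nk.$$
Finally, set
$$\varepsilon=\frac1{16N^2\Delta^{1+\log N}},\qquad \xi_j=\frac{\varepsilon^j}4,\qquad \xi=\xi_k,\qquad \omega=\frac{\eta\xi}{L|Y|},\qquad\tau=\frac\omega W.\tag{8}$$
Note that $(\Delta+1)\omega\le\xi$, because $|Y|>N\ge\Delta$.

A belief plausible at stage $r$ satisfies each equation in (7) up to an error $\omega$. Moreover, for a uniformly random $k$-subset $U$ of $\mathcal V_r$,
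$$\mathbb E_U\,\#\{a:\lambda(U,a)>\omega\}\le K.\tag{9}$$

Both $L$ and $1/\xi$ are polynomial in $\Lambda$. We can therefore choose $C$, depending only on $\eta$, so that $q\ge(D\Lambda)^C$ implies
$$\frac{2LKD}{q\,\xi}\le\eta.\tag{10}$$
The audit has size polynomial in $q$. The game of Lemma 1 is the one that Lemma 3 builds from it.

### C. Proof of (a)

The leader draws $c_1,\dots,c_{L-1}$ independently and uniformly, except that she sets $c_\ell=a$ if her label is $(I_\ell,a)$. The honest prover then determines an assignment $\hat a$ that satisfies all constraints. Its values on the variables available at stage $r$ depend only on $c_{1:r-1}$.

At stage $r$ she announces $c_{1:r-1}$. She also beeps if her label is a pair $(U,a)$ with $U$ available at stage $r$ and $a\ne\hat a|_U$. The label $*$ never causes a beep, so with probability at least $1-\eta$ there is none.

Condition on $c_{1:r-1}$ and on no beep so far. Prior weight times likelihood equals $q^{-(r-1)}$ multiplied by

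- $W$ for the label $*$;
- $1$ for $(U,\hat a|_U)$, when $U$ is available;
- $0$ for every other label with $U$ available;
- $1/q$ for each $(I_r,a)$.

The second case includes $(I_\ell,c_\ell)$ for $\ell<r$, whose weight is $1/q$ and whose likelihood is $q^{-(r-2)}$. The posterior therefore satisfies (7), and exactly $\kappa$ labels in $Y_r$ have positive mass. It is exact, and Lemma 3(a) applies.

### D. Proof of (b)

Fix a policy. Consider each period $t$, in stage $r$ say, and each value of $\pi_t$ for which $\nu_t$ is plausible at stage $r$ and $\nu_t(*)\ge1/2$. For each of these, fix one assignment given by Lemma 4 below. Deleting the gate values from its bits $w_{1:M_r}$ gives a valid transcript. Let $\mathcal T$ be the set of these transcripts, so that $|\mathcal T|\le T\cdot\mathrm{width}(\sigma)$.

Now fix a $D$-exclusion, and apply it to bit strings by ignoring their gate values. Let $t_\ell$ be the first period of stage $\ell$ in which the belief is plausible at stage $\ell$, and $t_\ell=\infty$ if there is none. This is a stopping time. When it is finite, let $\mathcal L_\ell$ be the list of at most $K$ strings that Lemma 5 associates with $\nu_{t_\ell}$.

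Each $\lambda_t(y)=W\nu_t(y)$ is a nonnegative martingale. We bound three events by the maximal inequality.

1. *For some $t$, $\nu_t(*)<1/2$.* The martingale $1-\nu_t(*)$ starts at no more than $\eta$, so this has probability at most $2\eta$.
2. *For some $\ell$, a label $y$ with $\lambda_{t_\ell}(y)\le\omega$ later has $\lambda_t(y)\ge\xi$.* This has probability at most $L|Y|\omega/\xi=\eta$.
3. *For some $\ell<L$, some $w\in\mathcal L_\ell$ and some $a\in\mathrm{Bad}(w)$, we have $\lambda_t(I_\ell,a)\ge\xi$ at a time $t>t_\ell$.* By (7a) and (7d), $\lambda_{t_\ell}(I_\ell,a)\le(1+2\omega)/q\le2/q$. The at most $KD$ labels concerned are determined at time $t_\ell$. By (10), this event has probability at most $\eta$.

Suppose that none of these events occurs and that $Z\ge1$. Let $r$ be the last stage with $t_r<\infty$. As the first event fails, we have fixed an assignment $\hat a$ for the belief at time $t_r$. Take any $\ell<r$ with $t_\ell<\infty$.

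Since $\hat a$ satisfies the constraints, its values on $\mathcal V_\ell$ form the codeword of its prefix $w_{1:M_\ell}$. By Lemma 4, $\lambda_{t_r}(U,\hat a|_U)\ge\xi$ for every $k$-subset $U$ of $\mathcal V_\ell$. As the second event fails, all these labels had $\lambda_{t_\ell}>\omega$. Thus $w_{1:M_\ell}\in\mathcal L_\ell$.

Lemma 4 also gives $\lambda_{t_r}(I_\ell,\hat a|_{I_\ell})\ge\xi$. As the third event fails, the challenge $c_\ell$ of $\hat a$ is free.

The transcript of $\hat a$ therefore has at least $Z-1$ free challenges. Since $Z\le L$ always,
$$\mathbb E[Z]\le1+\max_{w\in\mathcal T}\mathrm{free}(w)+4\eta L.$$
Lemma 3(b) now gives (1). ∎

## Appendix C. Decoding lemmas

**Lemma 4.** Let $\nu$ be plausible at stage $r$, with $\nu(*)\ge1/2$. There is an assignment $\hat a$ to the variables available at stage $r$ that satisfies all constraints on them and has
$$\lambda(S,\hat a|_S)\ge\xi$$
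whenever $S$ is a set of $k$ available variables, or $S=I_\ell$ with $\ell<r$.

*Proof.* Given a label $(U,a)$ with $U\subseteq\mathcal V_r$ and $|U|<k$, and an available variable $v$, put
$$\lambda_v(e)=\lambda\big(U\cup\{v\},\,a\cup\{v\mapsto e\}\big),\qquad f_v=\min\{\lambda_v(0),\lambda_v(1)\}.$$
Here and below an inconsistent assignment has mass zero. In particular, $f_v=0$ for $v\in U$.

*Step 1: conditioning.* We claim that there are $j<k$ and a label $(U,a)$, with $U\subseteq\mathcal V_r$ and $|U|=j$, such that
$$\lambda(U,a)\ge\xi_j\qquad\text{and}\qquad\#\{v\in\mathcal V_r:f_v\ge\xi_{j+1}\}\le\alpha N.\tag{11}$$
Let $n_j$ be the average, over $j$-subsets $U$ of $\mathcal V_r$, of $\#\{a:\lambda(U,a)\ge\xi_j\}$. By (7a), $n_0=1$. By (9), $n_k\le K$.

Suppose the claim is false. Take a label counted in $n_j$, with $j<k$, and add a uniformly random $v\in\mathcal V_r\setminus U$. By (7b), one of the two extensions has mass at least $(\xi_j-\omega)/2\ge\xi_{j+1}$. With probability more than $\alpha$, both have mass at least $\xi_{j+1}$. Hence $n_{j+1}\ge(1+\alpha)n_j$ for all $j<k$, and (6) gives $n_k>K$, a contradiction.

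Fix $(U,a)$ as in (11), and put $\phi=\xi_{j+1}$. For every available $v$, let $\hat a_v$ be a bit maximizing $\lambda_v$.

*Step 2: a local inequality.* Let $S$ be a set of at most $\max\{k,\Delta\}$ available variables, or an available challenge. Then $U\cup S\in\mathcal U$. Define a measure on $\{0,1\}^S$ by $\lambda_S(e)=\lambda(U\cup S,a\cup e)$. By (7b) and (7c):

- its total mass is at least $\xi_j-\omega$;
- its marginal on each $v\in S$ is within $\omega$ of $\lambda_v$ at both bits, so $\{e:e_v\ne\hat a_v\}$ has mass at most $f_v+\omega$;
- the assignments violating a constraint within $S$ have total mass at most $\omega$.

Let $S$ be the set of variables of a parity constraint, and let $v\in S$. Let $e^*$ be the value of $v$ that satisfies the constraint when the other variables follow $\hat a$. An assignment with $e_v\ne e^*$ either violates the constraint or differs from $\hat a$ at another variable. Therefore
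$$f_v\le\lambda_v(1-e^*)\le2\omega+\sum_{u\in S\setminus\{v\}}(f_u+\omega)\le\phi+\sum_{u\in S\setminus\{v\}}f_u,\tag{12}$$
where the last step uses $(\Delta+1)\omega\le\xi\le\phi$.

*Step 3: every variable is nearly determined.* Let $E_i=\{v\in\mathcal V_r:f_v\ge\Delta^i\phi\}$. These sets decrease with $i$, and $|E_0|\le\alpha N$ by (11).

If $v\in E_i$ lies in a check with no other member of $E_i$, then (12) gives $f_v<\Delta^{i+1}\phi$. By (E), $|E_{i+1}|\le|E_i|/2$. Thus $E_{1+\log N}$ is empty, and
$$f_v<\psi:=\Delta^{1+\log N}\phi\qquad\text{for all }v\in\mathcal V_r.$$
Applying (12) to the constraints $z_{M_r,i}=w_i$ gives $f_{w_i}\le2\psi$ for $i\le M_r$. Applying it to the recurrence for the rows gives $f_v\le3i\psi$ for every $v$ in row $i\le M_r$, by induction on $i$. So $f_v+\omega\le4N\psi$ for every available variable.

*Step 4: rounding.* Each set $S$ of Step 2 has at most $N$ elements. Hence
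$$\lambda_S(\hat a|_S)\ge\xi_j-\omega-4N^2\psi=\tfrac34\xi_j-\omega\ge\xi+\omega,\tag{13}$$
where the equality follows from (8), and the last inequality from $\omega\le\xi\le\xi_j/16$.

Taking $S$ to be the set of variables of a constraint, (13) exceeds the mass $\omega$ allowed on violations. So $\hat a$ satisfies that constraint. For the sets $S$ in the statement, (7b) and (13) give $\lambda(S,\hat a|_S)\ge\lambda_S(\hat a|_S)-\omega\ge\xi$. ∎

**Lemma 5.** Let $\nu$ be plausible at stage $\ell$. Let $\mathcal L$ be the set of strings in $\{0,1\}^{M_\ell}$ whose codeword $z$, read as an assignment to $\mathcal V_\ell$, has $\lambda(U,z|_U)>\omega$ for every $k$-subset $U$ of $\mathcal V_\ell$. Then $|\mathcal L|\le K$.

*Proof.* Suppose $\mathcal L$ contains $K+1$ strings. Any two of their codewords differ in more than $\alpha N$ positions, so they agree on a random $k$-subset with probability at most $(1-\alpha)^k$. The expected number of distinct restrictions is thus at least
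$$K+1-\binom{K+1}2(1-\alpha)^k>K,$$
where the inequality follows from (6). This contradicts (9). ∎
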